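# The Time Complexity of Online Exp-Concave Optimization Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much computation logarithmic regret requires in online exp-concave optimization, when each loss may depend on the learner's current decision. This model covers all deterministic learners. In dimension $d$, Newton-type methods attain regret $O(d\log T)$ with about $d^2$ operations per round, whereas gradient descent needs only $d$. We show that the problem is computationally equivalent to online matrix-vector multiplication. If $\mu\in[1,2]$ is the exponent of that problem, then at long polynomial horizons the boundary for regret $d^r$ in time $d^s$ per round is $r+s=1+\mu$, for $r,s\ge1$. Under the standard OMv conjecture, $\mu=2$. Quadratic time is then necessary for near-optimal regret, and processing feedback in batches is an optimal way to save time. The lower bound holds for least squares, logistic regression and portfolio selection. Its proof also gives an unconditional memory lower bound of $\Omega(d^2)$ bits.

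## I. Introduction

Online exp-concave optimization is a common model for sequential regression, probability forecasting and investment [1], [2]. In each of $T$ rounds, a learner chooses a vector in $\mathbb R^d$ and then receives a curved convex loss. Its regret is its total loss minus that of a fixed comparator.

Online gradient descent has regret $O(\sqrt T)$ and takes $O(d)$ time per round [3]. The Online Newton Step (ONS) lowers the regret to $O(d\log T)$, but it maintains a $d\times d$ design matrix and projects in the associated norm [4]. Later work made these projections rare or unnecessary [5]–[7], leaving a cost of $O(d^2)$ per round. Sketched variants are faster, but their guarantees depend on the gradients having nearly low rank [8]. The tension between speed and fast rates is also the subject of open problems posed for stochastic optimization [9] and portfolio selection [10].

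There is one elementary way to go below quadratic time. The learner can postpone its feedback and update once every $\tau$ rounds. This divides the cost of the updates by $\tau$ and, as with externally imposed delays [11], multiplies the regret by $\tau$. The product of regret and time stays near $d^3$. Can any learner do better?

To our knowledge, no superlinear lower bound on the time per round was known, even conditionally. The closest result is by Jiang, Peng and Weinstein [12]. Under the online matrix-vector (OMv) conjecture [13], they prove that maintaining a highly accurate least-squares solution takes $d^{2-o(1)}$ time per inserted row. This does not settle the question, because a regret bound does not require an accurate solution in any particular round. Memory lower bounds are known for convex optimization and feasibility [14], [15], but they do not bound the time per round.

Our contributions are as follows.

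1. We convert any low-regret learner into a data structure for exact matrix-vector products. Under the OMv conjecture, regret times amortized time cannot be $d^{3-\Omega(1)}$ at long polynomial horizons.
2. We prove the converse with an algorithm, *Lazy Newton*, whose design matrix changes only $O(d\log T)$ times in expectation. The two reductions match whether or not the conjecture is true.
3. We show, with no conjecture, that regret $\mathrm{poly}(d,\log T)$ requires $\Omega(d^2)$ bits of memory.

**Organization:** Section II defines the model. Section III presents the algorithm and the main theorem, and Section IV proves the theorem. Section V treats specific losses and the limits of the result. Section VI concludes.

## II. Problem Setting

### A. Online Optimization Against an Adaptive Adversary

The domain $\mathcal W\subset\mathbb R^d$ is either the Euclidean unit ball or the $\ell_1$ unit ball. All results hold for both. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\tilde O$ hides powers of $\log(dT)$. In round $t$:

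- The learner writes out $w_t\in\mathcal W$.
- The adversary chooses $f_t$ as a function of $w_1,\dots,w_t$.
- The learner receives its feedback and updates its state.

A learner has *regret* $R$ if, for every adversary and every fixed $w^*\in\mathcal W$,
$$\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)\le R .$$
It has *amortized time* $S$ if its expected total running time is at most $ST$ against every adversary. A deterministic learner with worst-case guarantees satisfies these definitions automatically.

Computation takes place on a randomized word RAM with $O(\log(dT))$-bit words. Numbers are stored in binary fixed point with $O(\log(dT))$ bits.

### B. Online Matrix-Vector Multiplication

**Definition 1.** A *multiplier of exponent $m$* preprocesses a matrix $M\in\{0,1\}^{n\times n}$ in polynomial time. Given any fixed $q\in\{0,1\}^n$, it runs in time $O(n^m)$, leaves its stored data unchanged, and returns the integer vector $Mq$ with probability at least $2/3$. Let $\mu$ be the infimum of the exponents for which a multiplier exists.

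Clearly $1\le\mu\le2$. Coordinatewise medians over logarithmically many independent copies make the error probability inverse-polynomially small. Splitting numbers by sign and into bits extends a multiplier to exact fixed-point products, at polylogarithmic cost.

The *OMv conjecture* [13] concerns multiplying an $n\times n$ Boolean matrix by $n$ Boolean vectors that arrive one at a time. It states that, for every $\gamma>0$, this cannot be done in total time $O(n^{3-\gamma})$ with error probability at most $1/3$.

The conjecture implies $\mu=2$, by the blocking argument of [13]. Suppose a multiplier has exponent $2-\gamma$ and preprocessing time $n^c$, where $c\ge3$. Apply it to blocks of side $n^{1/c}$. The total time is $\tilde O(n^{3-2/c}+n^{3-\gamma/c})$, contradicting the conjecture.

### C. Assumptions

The upper bound uses the usual curvature condition.

**Assumption 1.** There is a constant $\beta\le1/4$, a power of two, such that for all $w,w^*\in\mathcal W$ we have $\|\nabla f_t(w)\|\le1$ and
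$$f_t(w)-f_t(w^*)\le\psi\big(\nabla f_t(w)^\top(w-w^*)\big),\qquad \psi(z)=z-\beta z^2 .$$
The gradient $\nabla f_t(w_t)$ is available to any inverse-polynomial accuracy in $\tilde O(d)$ time.

Lipschitz exp-concave losses satisfy these inequalities after rescaling [4, Lemma 3]. The lower bound needs only the following special losses.

**Assumption 2.** The losses are $f_t(w)=\phi(x_t^\top w)$ with $\|x_t\|\le1/2$, and the feedback is $x_t$. The link $\phi$ is fixed and twice continuously differentiable. On $[-1/2,1/2]$ it satisfies
$$-3\le\phi'\le-\tfrac14,\qquad \tfrac15\le\phi''\le4 .$$

After division by two, such losses satisfy the inequalities of Assumption 1 with $\beta=1/64$.

## III. Lazy Newton Algorithm

A multiplier is useful only if its matrix stays fixed for a long time. Algorithm 1 therefore keeps a design matrix that omits most gradients. It also holds its decision fixed for blocks of $\tau$ rounds. Subscripts in the algorithm count blocks.

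> **Algorithm 1: Lazy Newton**
>
> **Input:** horizon $T$, block length $\tau\le T$, curvature $\beta$.
>
> Set $\varepsilon=\beta/(2T^3)$, $Z_0=I$ and $c_0=0$. For $k=1,\dots,\lceil T/\tau\rceil$:
>
> 1. Compute $\hat y_k$ within distance $\varepsilon$ of $y_k=Z_{k-1}^{-1}c_{k-1}$.
> 2. Let $\bar w_k$ be the Euclidean projection of $\hat y_k$ onto $\mathcal W$. Let $\nu_k$ be the unit vector along $\hat y_k-\bar w_k$, or zero if these points coincide.
> 3. Throughout the block, play a point $w_k\in\mathcal W$ within $\varepsilon$ of $\bar w_k$. Let $g_k$ be the sum of the block's gradients divided by $\tau$.
> 4. Compute $\tilde g_k$, of norm at most one, within $\varepsilon$ of $\bar g_k=g_k-\min\{0,g_k^\top\nu_k\}\nu_k$.
> 5. With $\lambda_k=\tilde g_k^\top Z_{k-1}^{-1}\tilde g_k$, choose a power of two $\pi_k$ such that $\min\{1,\lambda_k+1/T\}\le\pi_k\le\min\{1,4(\lambda_k+1/T)\}$.
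> 6. Set $\omega_k=1/\pi_k$ with probability $\pi_k$, and $\omega_k=0$ otherwise.
> 7. Set $Z_k=Z_{k-1}+\omega_k\tilde g_k\tilde g_k^\top$ and $c_k=c_{k-1}+\big(\omega_k\tilde g_k^\top w_k-\frac1{2\beta}\big)\tilde g_k$.

Steps 1 and 5 use a multiplier for a rounded copy of $Z_{k-1}^{-1}$. It is rebuilt only when the matrix changes. Step 5 needs $\lambda_k$ only to within $1/(2T)$.

**Remark 1.** The components of this algorithm are known. It combines Follow the Approximate Leader [4], the surrogate gradient of Cutkosky [16] (also used in [6]), and online leverage-score sampling [17]. Its analysis uses the log-determinant potential, as for rarely switching bandit algorithms [18]. Its role is to show that our lower bound has the right exponent for every possible value of $\mu$.

### A. Main Result: The Regret-Time Tradeoff

Fix rational numbers $r,s\ge1$ and a positive integer $h$. We call $(r,s)$ *achievable at horizon $d^h$* if some learner has regret at most $d^r$ and amortized time at most $d^s$ when $T=d^h$, for all large $d$.

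**Theorem 1.**

(a) If $r,s>1$ and $r+s>1+\mu$, then under Assumption 1 the pair $(r,s)$ is achievable at horizon $d^h$ for every sufficiently large $h$.

(b) Fix any link satisfying Assumption 2. If $(r,s)$ is achievable at horizon $d^h$ for some $h\ge3r+8$, then
$$r+s\ge1+\mu .$$

(c) Fix any such link and $h\ge3r+8$. A learner with regret at most $d^r$ at horizon $d^h$ must carry $\Omega(d^2)$ bits between rounds, whatever its running time.

### B. Discussion on Theorem 1

All three statements are unconditional. The OMv conjecture enters only to identify $\mu$.

Under the conjecture, a learner with regret $d\,\mathrm{polylog}(T)$ cannot have amortized time $O(d^{2-\gamma})$ for any $\gamma>0$, already at $T=d^{12}$. The quadratic running times in [5]–[7] then have the optimal exponent. At the other end of the tradeoff, a learner with nearly linear time cannot have regret $O(d^{2-\gamma})$ at $T=d^{14}$. Conversely, any subquadratic multiplier would give a subquadratic learner with regret $O(d\log T)$.

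The hardness is not caused by an expensive domain or loss. Projection onto $\mathcal W$ and evaluation of each loss take nearly linear time.

## IV. Analysis: Proof of Theorem 1

Lemma 1 analyzes the algorithm. The lower bound then takes three steps. Lemma 2 forces a learner to track a random walk on the graph of a matrix. Lemma 3 freezes the learner and treats the next step of the walk as a query. Lemma 4 turns the approximate answers into exact products.

### A. The Upper Bound

**Lemma 1.** Let $m>\mu$ and $T\ge2$. Under Assumption 1, Algorithm 1 has regret $O(\tau d\log T)$ and expected total time
$$\tilde O\big(dT+d^mT/\tau+d^{C}\big),$$
where $C$ depends only on $m$.

*Proof.* First suppose that the multiplier never errs. Fix $w^*\in\mathcal W$ and put
$$z_k=g_k^\top(w_k-w^*),\qquad \tilde z_k=\tilde g_k^\top(w_k-w^*),\qquad \Delta_k=\tilde g_k^\top(y_k-w_k).$$
The projection satisfies $\nu_k^\top(\bar w_k-w^*)\ge0$. Step 4 therefore gives
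$$\|\bar g_k\|\le1,\qquad g_k^\top(\bar w_k-w^*)\le\bar g_k^\top(\bar w_k-w^*),\qquad \bar g_k^\top(\hat y_k-\bar w_k)\ge0 .$$
Since $\omega_k\le T$, we have $\|y_k\|\le\|c_{k-1}\|\le T^2/\beta$. Accounting for rounding,
$$z_k\le\tilde z_k+4\varepsilon,\qquad \Delta_k\ge-\varepsilon(3+T^2/\beta)\ge-1/T .$$
On $[-2,2]$, the function $\psi$ is concave, nondecreasing and 2-Lipschitz. By Jensen's inequality, the regret in block $k$ is at most
$$\tau\psi(z_k)\le\tau\big(\psi(\tilde z_k)+1/T\big).\tag{1}$$

Define
$$F_k(w)=\beta\|w\|^2+\sum_{j\le k}\Big[\tilde g_j^\top(w-w_j)+\beta\omega_j\big(\tilde g_j^\top(w-w_j)\big)^2\Big].$$
Its gradient is $2\beta(Z_kw-c_k)$, so $F_{k-1}(w)=\min F_{k-1}+\beta(w-y_k)^\top Z_{k-1}(w-y_k)$. If $\tilde g_k\ne0$, minimizing first over $w$ with $\tilde g_k^\top(w-w_k)=\zeta$ gives
$$\min F_k-\min F_{k-1}=\min_\zeta\Big[\frac{\beta(\zeta-\Delta_k)^2}{\lambda_k}+\zeta+\beta\omega_k\zeta^2\Big]=\frac{\Delta_k+\beta\omega_k\Delta_k^2-\lambda_k/(4\beta)}{1+\omega_k\lambda_k}.$$
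If $\tilde g_k=0$, the difference is zero.

Let $\bar\lambda_k=\min\{1,\lambda_k\}$. When $\lambda_k\ge1$ we have $\omega_k=1$. Hence the difference is always at least $-1/T-\bar\lambda_k/(4\beta)$. Summing over $k$ and evaluating the last $F_k$ at $w^*$ yields
$$\sum_k\big(\tilde z_k-\beta\omega_k\tilde z_k^2\big)\le\beta+1+\frac1{4\beta}\sum_k\bar\lambda_k.\tag{2}$$
The weight $\omega_k$ is drawn after $\tilde z_k$ is determined and has conditional mean one. The left side of (2) thus has expectation $\mathbb E\sum_k\psi(\tilde z_k)$.

The conditional expected increase of $\ln\det Z_k$ is $\pi_k\ln(1+\lambda_k/\pi_k)$. This expression is nondecreasing in $\pi_k$, and $\pi_k\ge\bar\lambda_k$, so it is at least $\bar\lambda_k\ln2$. Also $\mathbb E\operatorname{tr}Z_k\le d+T$. Jensen's inequality gives
$$\mathbb E\sum_k\bar\lambda_k\le d\log_2(1+T).\tag{3}$$
Equations (1)–(3) prove the regret bound.

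The expected number of rebuilds is $\mathbb E\sum_k\pi_k\le4d\log_2(1+T)+4$. Each takes time polynomial in $d$ and $\log T$. Each block uses two products and $\tilde O(\tau d)$ other operations. This proves the time bound.

Finally, the queries of the error-free run are independent of the multiplier's random bits. Amplify the multiplier so that all are answered correctly with probability at least $1-1/T$. Even after an error we keep $w_k\in\mathcal W$ and $\pi_k\ge1/T$. Errors then add only $O(1)$ to the expected regret and to the expected number of rebuilds. ∎

### B. Low Regret Forces Tracking

For the rest of the section, fix a link and a learner with regret $R=d^r$ and amortized time $S\ge d$. The horizon is $T=d^h\ge d^8R^3$, and $d$ is large. Extend $\phi$ affinely outside $[-1/2,1/2]$. Its derivative is then 4-Lipschitz and lies in $[-3,-1/4]$ on the whole line.

Let $n$ be the largest power of four with $2n\le d$. Our features and comparators vanish outside the first $2n$ coordinates. We ignore the other coordinates and write $w_t=(a_t,b_t)\in\mathbb R^n\times\mathbb R^n$.

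Fix a rational $\delta\in(0,1/3]$ and choose:

- $K$, the largest power of four with $K\le n^\delta$;
- $\tau$, the smallest power of two with $\tau\ge2K^3R/n$;
- $N$, the largest power of four with $N\tau\le T$.

Set
$$\theta=\frac1{2n\sqrt N},\qquad \eta=\frac{2n^2}{K^2\sqrt N}.$$
Using $K^3\le n$, we obtain
$$\tau<\frac{4K^3R}{n},\qquad N>\frac{T}{4\tau}\ge n^8R^2,\qquad \eta\theta=\frac{n}{K^2N},\qquad \eta\le\frac18.\tag{4}$$

We need a fixed-point substitute for normalization. For nonzero $\xi\in\mathbb R^n$, divide $\xi$ by the power of two in $[\|\xi\|,2\|\xi\|)$. Then round each coordinate toward zero to a multiple of $1/(4n)$. Call the result $\operatorname{dir}(\xi)$, and put $\operatorname{dir}(0)=0$. This takes $O(n)$ time, and
$$\|\operatorname{dir}(\xi)\|\le1,\qquad \operatorname{dir}(\xi)^\top\xi\ge\|\xi\|/4.\tag{5}$$

Let $B=M/n$ with $M\in\{0,1\}^{n\times n}$, so $\|B\|\le1$. Call a distribution $P$ of fixed-point vectors *spread* if it is symmetric about zero, is supported in the unit ball of $\mathbb R^n$, and satisfies
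$$\mathbb E_{v\sim P}[vv^\top]\preceq (K/n)I .$$

**The adversary.** Draw $v_1,\dots,v_N$ independently from a spread distribution $P$. Define
$$u_k=\theta\sum_{j\le k}v_j,\qquad W_k=(u_k,Bu_k).$$
Divide the first $N\tau$ rounds into $N$ blocks of length $\tau$. Draw independent Bernoulli variables $I_t$ with mean $1/(2\tau)$, and call round $t$ an *audit* if $I_t=1$. In round $t$ of block $k$, play
$$x_t=\eta\big(\operatorname{dir}(u_k-a_t),\,0\big)+\frac{I_t}{4}\big(B^\top\kappa_t,\,-\kappa_t\big),\qquad \kappa_t=\operatorname{dir}(b_t-Ba_t).\tag{6}$$
After round $N\tau$, play $x_t=0$. Every feature has norm at most $1/8+\sqrt2/4<1/2$ and at most $\log_2T$ fractional bits.

The first term of (6) penalizes distance from the walk. The second is orthogonal to the graph $\{(a,Ba)\}$ and penalizes distance from that graph much more heavily. Confining an algorithm to a subspace by a heavy penalty is an idea also used in [12], [14].

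**Lemma 2.** Let $t$ be an independent uniform round in $\{1,\dots,N\tau\}$, and let $k$ be its block. Then
$$\mathbb E\|a_t-u_k\|\le\frac{48\,\theta}{K},\qquad \mathbb E\|b_t-Ba_t\|\le\frac{3072\,\theta}{n^3}.$$

*Proof.* First consider a fixed round $t$ in block $k$. By (5) and (6),
$$x_t^\top(W_k-w_t)\ge\frac\eta4\|a_t-u_k\|+\frac{I_t}{16}\|b_t-Ba_t\|.$$
We have $\phi'\le-1/4$, and $I_t$ is independent of $w_t$. Hence
$$\mathbb E[f_t(w_t)-f_t(W_k)]\ge\mathbb E\Big[\frac{\eta}{16}\|a_t-u_k\|+\frac{\|b_t-Ba_t\|}{128\tau}\Big].\tag{7}$$

Next we compare $W_k$ with the endpoint $W_N$. Both lie on the graph of $B$, so
$$x_t^\top(W_N-W_k)=\eta\theta\sum_{j>k}\operatorname{dir}(u_k-a_t)^\top v_j .$$
The vectors $v_j$ with $j>k$ are independent of the history through round $t$ and of $v_1,\dots,v_k$. Conditionally on these, the displayed quantity has mean zero and variance at most $\eta^2\theta^2NK/n$. Smoothness of $\phi$ gives
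$$\mathbb E[f_t(W_N)-f_t(W_k)]\le\frac{2\eta^2\theta^2NK}{n}=\frac{2n}{K^3N}.\tag{8}$$

The endpoint is almost always a feasible comparator. Indeed,
$$\|W_N\|_1\le2\sqrt n\,\|u_N\|=\frac{\|\sum_jv_j\|}{\sqrt{nN}}\le\sqrt T .$$
Condition on each $v_j$ up to sign. By Hoeffding's inequality, coordinate $i$ of $\sum_jv_j$ exceeds $(n\sum_jv_{j,i}^2)^{1/2}$ in absolute value with probability at most $2e^{-n/2}$. If no coordinate does so, then $\|W_N\|_1\le1$.

Let $w^*=W_N/\max\{1,\|W_N\|_1\}\in\mathcal W$. Each loss is $3/2$-Lipschitz, so for large $d$,
$$\mathbb E\sum_t|f_t(w^*)-f_t(W_N)|\le3nT^{3/2}e^{-n/2}\le1.\tag{9}$$

Given all the $v_j$ and $I_t$, the adversary is deterministic and $w^*$ is fixed. The regret guarantee therefore applies. Sum (7) and (8), use (9), and note that $R+1\le n\tau/K^3$. For a uniform round we get
$$\mathbb E\Big[\frac{\eta}{16}\|a_t-u_k\|+\frac{\|b_t-Ba_t\|}{128\tau}\Big]\le\frac{R+1}{N\tau}+\frac{2n}{K^3N}\le\frac{3n}{K^3N}.$$
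The first claim follows from $\eta\theta=n/(K^2N)$. For the second, (4) gives
$$\frac{\mathbb E\|b_t-Ba_t\|}{\theta}\le\frac{768\,\tau n^2}{K^3\sqrt N}\le\frac{3072\,nR}{\sqrt N}\le\frac{3072}{n^3}.\qquad∎$$

Thus the learner typically locates the walk to within a small fraction of the step scale $\theta$. The next lemma turns this into a data structure.

**Lemma 3.** Given $B$ and a sampler for a spread distribution $P$, one can build a *tracker* with the following properties.

1. Preprocessing uses at most $T$ samples and $O(KST+n^2T)$ further time. It stores one state of the learner and $O(n\log n)$ other bits.
2. A query $v$ takes time $O(K^4RS/n)$, does not read $B$, and leaves the stored data unchanged. It either aborts or returns a pair $(z,z')$.
3. For an independent $v\sim P$, with probability $1-O(K^{-1/2})$ over preprocessing and query, the tracker does not abort and
$$\|z-v\|\le\tfrac12K^{-1/2},\qquad \|z'-Bz\|\le n^{-11/4}.\tag{10}$$

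*Proof.* Choose a uniform round $t\le N\tau$, in block $k$. Simulate the learner and the adversary through block $k-1$. Store the learner's state, $t$, $u_{k-1}$ and $Bu_{k-1}$.

On query $v$, put $u_k=u_{k-1}+\theta v$. Resume the simulation with no audits until the learner outputs $w_t$. Without audits, (6) takes $O(n)$ time and does not involve $B$. Return
$$z=\frac{a_t-u_{k-1}}{\theta},\qquad z'=\frac{b_t-Bu_{k-1}}{\theta}.$$
Record each memory write during the query and undo it afterwards. This costs a constant factor in time.

For $v\sim P$, the simulation has the law of the experiment in Lemma 2, conditioned on there being no audit in block $k$. That event has probability $(1-1/(2\tau))^\tau\ge1/2$. Conditioning thus at most doubles the expectation of a nonnegative variable. Since $z-v=(a_t-u_k)/\theta$ and $z'-Bz=(b_t-Ba_t)/\theta$,
$$\mathbb E\|z-v\|\le96/K,\qquad \mathbb E\|z'-Bz\|\le6144/n^3 .$$
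Similarly, the learner's expected time is at most $2ST/N\le8S\tau$ in the query, and at most $ST$ in preprocessing.

Cut off either phase at $K$ times its bound. If preprocessing is cut off, all queries abort. By Markov's inequality, the probability of an abort or a violation of (10) is at most
$$2/K+192K^{-1/2}+6144n^{-1/4}=O(K^{-1/2}).$$
The query time is $O(KS\tau)=O(K^4RS/n)$. ∎

### C. From Tracking to Exact Products

A tracker gives a very accurate product for a vector $z$ that only approximates the query. We recurse on the residual, following the idea of iterative refinement in [12]. The difficulty here is that the learner controls the residual, whose distribution need not be spread. We therefore remove its few directions of large variance and treat them as a smaller multiplication problem.

**Lemma 4.** Let $m>\mu$, and suppose that $S$ is polynomial in $d$. After polynomial preprocessing of $M$, one can compute $Mq$ for any fixed $q\in\{0,1\}^n$, with probability at least $2/3$ and without changing the stored data, in time
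$$\tilde O\big(K^4RS/n+K(n/K)^m\big).\tag{11}$$

*Proof.* We first treat an input $e_0$ that is uniform on $\{1,\dots,64n\}^n$. Put $\rho_j=128n^{3/2}K^{-j/2}$. Let $J$ be the first index with $\rho_J\le1/(8n)$, so that $J=O(1/\delta)$.

*The stages.* Stage $j\le J$ stores a tracker, a matrix $U_j\in\mathbb R^{n\times(n/K)}$ with $\|I-U_jU_j^\top\|\le2$, and the matrix $BU_j$. It receives $e_{j-1}$ with $\|e_{j-1}\|\le\rho_{j-1}$. It draws a uniform sign $\sigma$ and computes
$$\chi=U_j^\top e_{j-1},\qquad v=\frac{\sigma\,(e_{j-1}-U_j\chi)}{2\rho_{j-1}}.$$
It then queries its tracker at $v$. If the tracker aborts or $\|z-v\|>\frac12K^{-1/2}$, the stage *fails* and sets $e_j=o_j=0$. Otherwise it sets
$$e_j=2\rho_{j-1}\sigma(v-z),\qquad o_j=(BU_j)\chi+2\rho_{j-1}\sigma z'.$$
In both cases $\|e_j\|\le\rho_j$. If the stage does not fail, then
$$Be_{j-1}=o_j+Be_j+2\rho_{j-1}\sigma(Bz-z').\tag{12}$$
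All arithmetic here is exact. Since $J$ is constant, all numbers have $O(\log n)$ bits.

*Building the stages.* We build them in order. Condition on the stored data of stages $1,\dots,j-1$. Running those stages on a fresh uniform input, with fresh random bits, samples $e_{j-1}$ in polynomial time. Let
$$\Sigma=\mathbb E[e_{j-1}e_{j-1}^\top]/\rho_{j-1}^2,$$
and let $\hat\Sigma$ be its empirical estimate from $n^3$ samples. Then $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le n^{-3}$. Hence $\|\hat\Sigma-\Sigma\|\le1/n$ with probability at least $1-1/n$.

Since $\operatorname{tr}\hat\Sigma\le1$, all eigenvalues of $\hat\Sigma$ after the largest $n/K$ are at most $K/n$. A symmetric matrix can be orthogonally diagonalized to any inverse-polynomial backward error in polynomial time, for example by Jacobi's method [19]. Keep the leading $n/K$ vectors and round them. This gives a fixed-point matrix $U_j$ such that $\Pi=I-U_jU_j^\top$ satisfies
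$$\|\Pi\|\le2,\qquad \|\Pi\hat\Sigma\Pi\|\le2K/n .$$

Given $U_j$, the law $P_j$ of $v$ is symmetric and supported in the unit ball. When the covariance estimate is accurate,
$$\|\mathbb E[vv^\top]\|=\tfrac14\|\Pi\Sigma\Pi\|\le\tfrac14\big(2K/n+4/n\big)\le K/n ,$$
so $P_j$ is spread. Build the tracker of stage $j$ from fresh samples of $P_j$ and a fresh copy of the learner. Its time bounds hold in any case, because of the cutoffs.

*Correctness.* Given the earlier stages and $U_j$, the actual query to this tracker has law $P_j$ and is independent of the tracker's preprocessing. Apply Lemma 3 and a union bound over the $J$ stages. With probability $1-o(1)$, no stage fails and (10) holds at every stage. Summing (12) then gives
$$\Big\|Me_0-n\sum_jo_j\Big\|\le n\rho_J+2n\cdot n^{-11/4}\sum_j\rho_{j-1}\le\frac18+O(n^{-1/4})<\frac12 .$$
Rounding each coordinate recovers $Me_0$.

*Arbitrary queries.* We use a random self-reduction in the style of [20]. Given $q$, draw a uniform $e_0$ and compute $M(e_0+q)-Me_0$. The vector $e_0+q$ has norm at most $\rho_0$. Its law is within total variation distance $n/(64n)=1/64$ of the law of $e_0$. The failure probability is therefore at most $1/64+o(1)$.

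*Time.* Apart from the trackers, the only superlinear operations are products with $U_j^\top$, $U_j$ and $BU_j$. Each of these matrices consists of $K$ square blocks of side $n/K$. At query time, use independent amplified multipliers of exponent $m$ for the blocks. The queries of the exact computation are independent of their random bits, so they add $o(1)$ to the failure probability. Their cost is the second term of (11). ∎

### D. Completing the Proof

*Proof of Theorem 1.* For (a), choose $m>\mu$ and a rational $c\in[0,r-1)$ with $m-c<s$. Apply Lemma 1 with block length $\lceil d^c\rceil$. For every sufficiently large $h$, the regret is $\tilde O(d^{1+c})$ and the amortized time is $\tilde O(d+d^{m-c})$. For large $d$, these are at most $d^r$ and $d^s$.

For (b), suppose that $\gamma=1+\mu-r-s>0$. Since $r+s\ge2$, we have $\gamma\le\mu-1\le1$. Choose a rational $\delta\in(0,\gamma/5]$ and put $m=\mu+\delta\gamma/2$. Pad the given matrix so that $n$ is a power of four, and take $d=2n$. The two terms of (11) have exponents
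$$r+s-1+4\delta\le\mu-\gamma/5,\qquad m-\delta(m-1)\le\mu-\delta\gamma/2 .$$
Lemma 4 thus gives a multiplier of exponent strictly below $\mu$. This contradicts Definition 1.

For (c), use the construction of Lemma 4 with $\delta=1/3$. Drop the time cutoffs, and compute the products with $U_j^\top$, $U_j$ and $BU_j$ directly. If the learner carries $L$ bits between rounds, then queries depend on $M$ only through a string of
$$JL+O\big(n^2\log n/K\big)=JL+o(n^2)$$
bits, where $J$ is bounded by an absolute constant.

Let $M$ be uniformly random. Querying a standard basis vector recovers any given entry of $M$ from this string with probability at least $2/3$. The entries are independent. By Fano's inequality, the string has entropy at least $(1-H_2(1/3))n^2$, where $H_2$ is the binary entropy. Since $d<8n$, it follows that $L=\Omega(d^2)$. ∎

## V. Examples and Discussion

### A. Three Standard Losses

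The following links satisfy Assumption 2.

| Problem | $\phi(z)$ | Bounds on $\phi'$ | Bounds on $\phi''$ |
|---|---|---|---|
| Least squares | $(1-z)^2$ | $[-3,-1]$ | $2$ |
| Logistic regression | $\ln(1+e^{-z})$ | $[-0.63,-0.37]$ | $[0.23,0.25]$ |
| Portfolio selection | $-\ln(1+z)$ | $[-2,-2/3]$ | $[4/9,4]$ |

For the last row, take $2d$ assets with price relatives $1+x_{t,i}$ and $1-x_{t,i}$. A portfolio $(p^+,p^-)$ has return $1+x_t^\top(p^+-p^-)$, and $p^+-p^-$ ranges over the $\ell_1$ unit ball. Every portfolio algorithm therefore gives a learner in our model.

Under the OMv conjecture, none of these problems has a deterministic learner with regret $d\,\mathrm{polylog}(T)$ and amortized time $d^{2-\gamma}\mathrm{polylog}(T)$, for any $\gamma>0$. For portfolios, this holds even when all price relatives lie in $[1/2,3/2]$.

### B. Scope of the Lower Bound

The adversary in (6) sees the current decision. This is no restriction for deterministic learners. However, the theorem does not cover randomized learners whose guarantee holds only for oblivious or stochastic losses, so it does not address the stochastic question in [9].

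The reduction also reads the whole vector $w_t$. It does not cover forecasters that see $x_t$ first and output only a scalar.

Finally, some condition on the horizon is necessary, since gradient descent has regret $O(d)$ when $T\le d^2$. We have not optimized the condition $h\ge3r+8$.

## VI. Conclusion

Against adaptive adversaries and at long polynomial horizons, the exponents of regret and time in online exp-concave optimization trade off along the line $r+s=1+\mu$. Under the OMv conjecture, Newton-type methods have the optimal time exponent, and batching their feedback gives the optimal tradeoff. Quadratic memory is necessary without any conjecture. Questions left for future work include the tradeoff at horizons just above $d^2$ and the complexity of deterministic scalar forecasting.
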